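\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{cite}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ctr}{Ctr}
\DeclareMathOperator{\Obs}{Obs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf Fixed-Time Stabilization of Minimal SISO Linear Systems with Fast Stable Parasitic Dynamics from the Reduced Model Alone}
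\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singular perturbation theory allows a stabilizing controller to be designed on a reduced model, in ignorance of fast stable dynamics. Its fixed-time versions require the fast dynamics to be fixed-time stable themselves, which excludes even a linear actuator lag. We show that this requirement can be removed by design for single-input single-output (SISO) linear plants. Given a minimal reduced model and a time $T>0$, we construct a continuous, time-invariant output feedback with three states that depends on no other data. For every controllable and observable linear singularly perturbed plant with that reduced model and a Hurwitz boundary layer, of any order, the closed loop is globally fixed-time stable with settling time at most $T$, provided the perturbation parameter is below a plant-dependent threshold. The unmodeled states also reach zero exactly. The theorem is an existence result for noise-free measurements. We apply it to scalar quadratic feedback optimization of linear plants, where no memoryless gradient law is fixed-time stable.
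\end{abstract}

\section{Introduction}
\subsection{Literature Review}
Controllers are usually designed on a model from which fast actuator, sensor, and structural modes have been deleted. For a linear plant with scalar input $u$ and scalar output $y$, restoring these modes gives a system of the form
\begin{subequations}\label{plant}
\begin{align}
\dot x&=A_{11}x+A_{12}z+B_1u,\\
\eps\dot z&=A_{21}x+A_{22}z+B_2u,\\
y&=C_1x+C_2z+D_1u,
\end{align}
\end{subequations}
where $x\in\R^n$, $z\in\R^m$, and $\eps>0$ is small. If $A_{22}$ is Hurwitz, a strictly proper linear controller that stabilizes the reduced model also stabilizes \eqref{plant} for small $\eps$ \cite{KKO}. The designer needs to know nothing else about $z$, not even its dimension. Composite Lyapunov functions carry this principle over to nonlinear systems \cite{SK}.

Fixed-time stability \cite{APA,Pol} asks for exact convergence before a time that is independent of the initial state. Tang, Krstic, and Poveda \cite{TKP} proved that it survives a singular perturbation if both the reduced and the boundary layer dynamics have fixed-time Lyapunov functions that satisfy interconnection conditions. Extensions cover inputs \cite{TKP2} and small-gain interconnections \cite{SG}. These results require each subsystem to be fixed-time stable, and a linear boundary layer never is. In the optimization example of \cite{TKP}, the plant is therefore first made fixed-time stable by feedback of its full state through an invertible input matrix.

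For linear parasitic dynamics, the evidence has been negative. Frequency-domain analysis predicts chattering even for continuous finite-time controllers \cite{BF}. Homogeneity methods give practical stability when the parasitic dynamics have the larger degree \cite{MEFM}. Fixed-time output feedback designs, based on observers \cite{APA} or on delays and time-varying gains \cite{ZF}, use a model of the whole plant. Adaptive and periodic controllers tolerate large uncertainty \cite{Mar,LM,Mil}, but their convergence is asymptotic. This leaves open whether a design based on the reduced model alone can remain exactly fixed-time stable in the presence of ordinary fast dynamics.

\subsection{Contributions}
We answer this question affirmatively for the plants \eqref{plant}. Theorem \ref{thm} provides one controller, built from a minimal reduced model and a time $T$, that works for every Hurwitz boundary layer of every order once $\eps$ is small enough. The only other requirement is that \eqref{plant} be controllable and observable, which is necessary. The reduced model may itself range over a compact set that obeys a sign condition. The controller is continuous and time-invariant, and it has three states whatever $n$ and $m$ are. We know of no earlier fixed-time controller that tolerates linear unmodeled dynamics of arbitrary order.

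The three states are the input $u$, an estimate $\rho$ of the size of the state, and a register $\eta$. The motion of $\rho$ also serves as a clock. Each time $\rho$ crosses a short interval, the controller probes the plant, computes in $\eta$ the value of an ideal state feedback, and applies it. As $\rho$ approaches zero or infinity, this computation accounts for larger and larger classes of fast dynamics. The clock stops where $\rho$ changes direction, so we place these stops on a rough surface that no motion of the plant can follow.

Several ingredients come from earlier work. Alternating estimation and control phases are used in periodic adaptive control \cite{LM,Mil}, and norm estimators appear in \cite{SW}. Our gain is based on the parametric Lyapunov equation \cite{ZDL}. Finite-time convergence is obtained from increasing decay rates with subexponential overshoot in \cite{CN}. Lemma \ref{string} is due to Hanin and Sellke \cite{HS}.

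Section \ref{pre} collects auxiliary lemmas. Section \ref{main} states the theorem and Section \ref{proof} proves it. Section \ref{opt} treats feedback optimization, Section \ref{ex} gives a high-order example, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}
\subsection{Notation and Auxiliary Lemmas}
We write $|\cdot|$ for Euclidean and induced norms, $s_+=\max\{s,0\}$, and $\sat(s)=\max\{-1,\min\{1,s\}\}$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The controllability and observability matrices of a SISO triple are $\Ctr(F,G)$ and $\Obs(F,H)$. If $F=\diag(F_1,F_2)$ and $G=(G_1,G_2)$, then
\begin{equation}\label{prod}
|\det\Ctr(F,G)|=\prod_{i=1}^2|\det\Ctr(F_i,G_i)|\prod_{s,s'}|s-s'|,
\end{equation}
where $s$ and $s'$ run over the eigenvalues of $F_1$ and $F_2$. This is Vandermonde's formula for diagonal matrices, and it extends by similarity and continuity. The same formula holds for $\Obs$.

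\begin{lemma}\label{gram}
Let $(F,G)$ be a controllable single-input pair of order $d$, and let $\mu\ge\max\{1,2|F|\}$. The matrix
\[
W=W_\mu(F,G):=\int_0^\infty e^{-2\mu t}e^{-Ft}GG^\top e^{-F^\top t}dt
\]
satisfies $FW+WF^\top+2\mu W=GG^\top$ and
\begin{gather*}
W\preceq\frac{|G|^2}{\mu}I,\qquad \det W\ge\frac{(\det\Ctr(F,G))^2}{(3\mu)^{d^2}},\\
0\preceq-\partial_\mu W\preceq(2d^2/\mu)W.
\end{gather*}
\end{lemma}

\textsl{Proof:} The equation, the upper bound, and $\partial_\mu W\preceq0$ follow from the integral. If $s_i$ are the eigenvalues of $F$, then
\[
\det W=(\det\Ctr(F,G))^2\Big/\prod_{i,l}(2\mu+s_i+s_l).
\]
This is Cauchy's determinant for diagonal $F$, and it extends by similarity and continuity. Each factor has modulus in $[\mu,3\mu]$. Finally, $-W^{-1/2}(\partial_\mu W)W^{-1/2}\succeq0$ has trace $-\partial_\mu\ln\det W\le2d^2/\mu$. \QEDA

\begin{lemma}\label{obs}
For each $d$ there is an $N$ with the following property. Let $(F,H)$ have order $d$, and let $K\ge2$ bound $|F|$, $|H|$, and $|\Obs(F,H)^{-1}|$. If $\dot x=Fx+f_1$ and $y=Hx+f_2$ on an interval of length $\tau\le1$, then on that interval
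\[
\max|x|\le(K/\tau)^N\int(|y|+|f_1|+|f_2|)\,dt.
\]
\end{lemma}

\textsl{Proof:} For $\sigma\le1/K$, Taylor's formula and the equivalence of norms on polynomials of degree less than $d$ give
\[
\int_0^\sigma|He^{Ft}x_0|dt\ge\big(c_d\sigma^d/K-C_dK^{d+1}\sigma^{d+1}\big)|x_0|,
\]
with $0<c_d\le1\le C_d$. Take $\sigma=\min\{\tau,c_d/(2C_dK^{d+2})\}$ and apply variation of constants on each subinterval of length $\sigma$. \QEDA

The next lemma is \cite[Prop. 3]{HS}. We include a short version of its corner-cutting proof.

\begin{lemma}\label{string}
Every continuous function $f$ on a compact set $K\subset\R^d$ is a uniform limit of functions obtained from $q=0$ by finitely many of the operations $q\mapsto q+l$ with $l$ affine, $q\mapsto\max\{q,0\}$, and $q\mapsto\min\{q,0\}$. \QEDB
\end{lemma}

\textsl{Proof:} The operations generate $\max\{q,l\}$ and $\min\{q,l\}$. Given $\gamma>0$, choose $L$ with $|f(p)-f(p')|\le\gamma+L|p-p'|^2$ on $K$. Starting with $K_1=K$, let $p_i$ have maximal norm in $K_i$, and set
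\[
l_i(p)=2Lp_i^\top(p_i-p),\qquad K_{i+1}=K_i\cap\{l_i\ge\gamma\}.
\]
The points $p_i$ are uniformly separated, so some $K_{r+1}$ is empty. On $K_i$ we have $l_i(p)\ge L|p-p_i|^2$, so $f(p)$ is within $\gamma$ of the interval $[f(p_i)-l_i(p),f(p_i)+l_i(p)]$. Put $q_{r+1}=0$ and
\[
q_i=\max\{f(p_i)-l_i,\min\{f(p_i)+l_i,q_{i+1}\}\}.
\]
Then $|q_i-f|\le3\gamma$ on $K_i$. On $K_{i+1}$ this follows by backward induction, and on $K_i\setminus K_{i+1}$ the interval has length at most $2\gamma$. \QEDA

We now define the rough surface. Let $a_i=2^{-i^2}$. For $w=(y,u)\in\R^2$, set
\begin{align*}
f_*(w)&=\sum_{i=1,3,\dots}a_i\sin^2(y/a_i^2)+\sum_{i=2,4,\dots}a_i\sin^2(u/a_i^2),\\
\cN(w)&=|w|\,(1+f_*(w)).
\end{align*}
The function $\cN$ is continuous and $|w|\le\cN(w)\le2|w|$.

\begin{lemma}\label{rough}
If $\rho(t)>0$ and $w(t)$ are Lipschitz, then $\dot w=0$ almost everywhere on $E=\{t:\cN(w(t))=\rho(t)\}$. \QEDB
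\end{lemma}

\textsl{Proof:} Suppose that $t\in E$ is a density point with $\dot y(t)=c\ne0$. The case of $u$ is symmetric. As $i\to\infty$, we have $a_i^{-2}(y(t+a_i^2s)-y(t))\to cs$ uniformly for $s\in[0,\pi/|c|]$. The set of such $s$ with $t+a_i^2s\notin E$ has measure tending to zero.

For large odd $i$ there is therefore $t_i\in E$, with $t_i-t=O(a_i^2)$, at which the $i$th term of $f_*(w)$ differs from its value at $t$ by at least $a_i/3$. The earlier terms change by $O(a_i^2\sum_{l<i}a_l^{-1})=o(a_i)$. The later terms change by at most $\sum_{l>i}a_l=o(a_i)$. However, $f_*(w)=\rho/|w|-1$ on $E$, so the total change is $O(a_i^2)$. This is a contradiction. \QEDA

\subsection{Fixed-Time Stable Systems}
Our vector fields are continuous but need not be Lipschitz, so every statement refers to all solutions.

\begin{definition}
The origin of $\dot s=f(s)$ is \emph{globally fixed-time stable with settling time at most $T$} if there is $\alpha\in\mathcal K_\infty$ such that every solution satisfies $|s(t)|\le\alpha(|s(0)|)$ for $t\ge0$, and $s(t)=0$ for $t\ge T$. \QEDB
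\end{definition}

\section{Main Results}\label{main}
The \emph{reduced model} of \eqref{plant} is obtained by substituting $z=-A_{22}^{-1}(A_{21}x+B_2u)$ into the equations for $\dot x$ and $y$. The designer knows only a set $\Theta$ that contains its transfer function.

\begin{assumption}\label{A1}
The set $\Theta$ consists of coprime fractions $\theta=\mathsf N_\theta/\mathsf D_\theta$, with $\mathsf D_\theta$ monic of degree $n\ge1$ and $\deg\mathsf N_\theta\le n$, whose coefficients form a compact set. None of the vectors
\[
w_\theta:=(\mathsf N_\theta(0),\mathsf D_\theta(0)),\qquad\theta\in\Theta,
\]
is a negative multiple of another. \QEDB
\end{assumption}

Coprimeness gives $w_\theta\neq0$, so any single minimal model satisfies Assumption \ref{A1}. Its poles, zeros, and relative degree are unrestricted.

\begin{assumption}\label{A2}
The matrix $A_{22}$ is Hurwitz, the transfer function of the reduced model belongs to $\Theta$, and \eqref{plant} is controllable and observable for some $\eps>0$. \QEDB
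\end{assumption}

The controllability and observability determinants are rational in $\eps$, so both properties then hold for all small $\eps$. We consider controllers
\begin{equation}\label{ctrl}
(\dot u,\dot\rho,\dot\eta)=\mathcal F(u,\rho,\eta,y),\qquad u,\rho,\eta\in\R.
\end{equation}

\begin{theorem}\label{thm}
Let $\Theta$ satisfy Assumption \ref{A1} and let $T>0$. There is a continuous map $\mathcal F:\R^4\to\R^3$ with $\mathcal F(0)=0$, depending only on $\Theta$ and $T$, for which the following holds.

For every $m\ge0$ and every plant \eqref{plant} that satisfies Assumption \ref{A2}, there is $\eps^*>0$ such that, for all $\eps\in(0,\eps^*)$, the origin of the closed loop \eqref{plant}, \eqref{ctrl} is globally fixed-time stable with settling time at most $T$.

If $(A_{22},B_2)$ is controllable, the bound $\alpha$ can also be chosen independently of $\eps$. \QEDB
\end{theorem}

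Controllability and observability cannot be dropped. An uncontrollable mode never vanishes in finite time. Neither does an unobservable motion that starts with the controller at rest.

\section{Construction and Analysis of the Controller}\label{proof}
We prove Theorem \ref{thm} through a sequence of lemmas. First replace $\Theta$ by a compact neighborhood of it that still satisfies Assumption \ref{A1}. The reduced model of the plant then lies in the interior of $\Theta$.

For $\rho>0$, write $\ell=\ln\rho$ and define
\begin{gather*}
\lambda=\Lambda+\ell^2,\qquad g_1=e^{(\ln\lambda)^2},\qquad g_2=e^{(\ln\lambda)^3},\\
R=g_2\rho,\qquad\bar R=2g_1R,\qquad M=g_1^2\bar R.
\end{gather*}
Thus $g_1$ outgrows every power of $\lambda$, and $g_2$ outgrows every power of $g_1$. This will absorb exponents that depend on the unknown order $m$.

The constant $\Lambda\ge(24/T)^2$ is large. Every requirement on it below is an inequality that involves only $\Theta$ and holds for all large $\lambda$. In particular, we require the derivatives of $\ln\lambda$, $\ln g_1$, and $\ln g_2$ with respect to $\ell$ to lie in $[-\frac1{10},\frac1{10}]$. Then $R$, $\bar R$, $M$, $\rho\lambda$, and $\rho g_1^2g_2^2$, extended by zero at $\rho=0$, are $\mathcal K_\infty$ functions of $\rho$.

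\subsection{A Normal Form}
Let $(A_\theta,B_\theta,C_\theta,D_\theta)$ be the controller canonical form of $\theta$. A \emph{fast block} is a pair of polynomials $(\mathsf c,\mathsf d)$, where $\mathsf d$ is monic and Hurwitz of degree $m\ge1$, $\mathsf d(0)=1$, and $\deg\mathsf c<m$. Let $(F,G,H)$ be the controller canonical form of $\mathsf c/\mathsf d$ of order $m$. Solve $F^\top Q_0+Q_0F=-I$, put $Q=(1+HQ_0^{-1}H^\top)Q_0$, and set
\[
(A_f,B_f,C_f)=(Q^{1/2}FQ^{-1/2},\,Q^{1/2}G,\,HQ^{-1/2}).
\]
This triple is continuous in $(\mathsf c,\mathsf d)$, with $A_f+A_f^\top\prec0$ and $|C_f|\le1$. To the parameter $\pi=(\theta,\mathsf c,\mathsf d,\eps)$ we associate the system
\begin{equation}\label{nf}
\begin{aligned}
\dot x&=A_\theta x+B_\theta u,\qquad\dot u=v,\\
\dot\zeta&=\eps^{-1}A_f\zeta+B_fv,\\
y&=C_\theta x+D_\theta u+C_f\zeta.
\end{aligned}
\end{equation}
With $\xi=(x,u)$, $X=(\xi,\zeta)$, and $w=(y,u)$, we write it as
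\[
\dot X=\cA X+\cB v,\qquad w=\cC X,
\]
where $\cA=\diag(A_s,A_f/\eps)$ and $\cB=(B_s,B_f)$. We have $|\cC|\le c_0$ for some $c_0\ge1$ that depends only on $\Theta$.

Let $\Pi_0=\Theta$ be the class of systems with no fast block. For $j\ge1$, let $\Pi_j$ consist of the parameters with $\theta\in\Theta$ such that:
\begin{itemize}
\item $m\le j$, and the coefficients of $\mathsf c,\mathsf d$ lie in $[-j,j]$;
\item the roots of $\mathsf d$ have real part at most $-1/j$;
\item $|\det\Obs(F,H)|\ge\eps^j$ and $0\le\eps\le\eps_j$.
\end{itemize}
Each $\Pi_j$ is compact. At $\eps=0$ we set $\zeta=0$ and interpret the dynamics as those of $\theta\in\Pi_0$.

Each $\eps_j\in(0,1)$ will be decreased finitely many times. The symbols $c$ and $N$ denote positive constants that may depend on $j$ but not on $\eps_j$. On $\Pi_j$ we have $A_f+A_f^\top\preceq-2cI$ and $|A_f|,|B_f|\le1/c$. We take $\eps_j$ so small that the eigenvalues of $A_f/\eps$ exceed $1+\max_\Theta|A_s|$ in modulus. By \eqref{prod}, for $\eps>0$ we then have
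\begin{equation}\label{dets}
\begin{gathered}
|\det\Ctr(\cA,\cB)|\ge c,\\
|\det\Obs(\diag(A_\theta,A_f/\eps),(C_\theta,C_f))|\ge c\eps^j.
\end{gathered}
\end{equation}
In particular, $(\cA,\cC)$ is observable.

\begin{lemma}\label{normal}
Under Assumption \ref{A2}, there is a $j$ such that, for all small $\eps$, a linear change of state takes \eqref{plant} with $\dot u=v$ to \eqref{nf} with $\pi\in\Pi_j$. If $m\ge1$, the last component of $\pi$ is positive and of order $\eps$. If $(A_{22},B_2)$ is controllable, the change of state and its inverse stay bounded as $\eps\to0$. \QEDB
\end{lemma}

\textsl{Proof:} The case $m=0$ is immediate. Otherwise we use the standard block diagonalization \cite[Ch. 2]{KKO}. It is analytic and invertible near $\eps=0$, and it takes \eqref{plant} to
\begin{gather*}
\dot x=A_\eps x+B_\eps u,\qquad\eps\dot z=F_\eps z+G_\eps u,\\
y=C_\eps x+H_\eps z+D_1u.
\end{gather*}
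At $\eps=0$, the first triple is that of the reduced model and the second is $(A_{22},B_2,C_2)$. With $\zeta=z+F_\eps^{-1}G_\eps u$, this system has the structure \eqref{nf}. Its slow transfer function tends to the reduced one, so it lies in $\Theta$ for small $\eps$.

Divide both $F_\eps$ and $\eps$ by $\det(-F_\eps)^{1/m}$, and pass to controller canonical forms. The resulting $\mathsf c$ and $\mathsf d$ are analytic in $\eps$, and $\mathsf d$ is Hurwitz at $\eps=0$. The function $\det\Obs(F,H)$ is analytic and not identically zero, so it vanishes to finite order. Hence a large $j$ works. Under the last hypothesis, the changes to canonical form are continuous and invertible at $\eps=0$. \QEDA

\subsection{Estimates Shared by All Classes}
The bounds in the next two lemmas do not depend on $j$. All dependence on the fast block is absorbed into $\eps_j$.

\begin{lemma}\label{gain}
There are symmetric matrices $P(\pi,\lambda)$ and rows $k(\pi,\lambda)$, given by formulas that do not involve $j$, such that for small $\eps_j$ they are continuous on $\Pi_j\times[\Lambda,\infty)$ and:
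\begin{enumerate}
\item[(a)] $I\preceq P\preceq g_1^2I$, $\ |k|\le g_1^2$, and $0\preceq\partial_\lambda P\preceq P/(2\sqrt\lambda)$.
\item[(b)] If $\eps>0$ or $j=0$, then $X^\top P(\cA+\cB k)X\le-\lambda X^\top PX$.
\item[(c)] If $\eps=0$ and $X=(\xi,0)$, then $kX$ and $X^\top P\cB$ have the same values as for $\theta\in\Pi_0$.
\item[(d)] The kernel of $\cA$ is spanned by a vector $X_\theta$ with $\cC X_\theta=w_\theta$ and $kX_\theta<0<X_\theta^\top P\cB$. \QEDB
\end{enumerate}
\end{lemma}

\textsl{Proof:} Define
\begin{align*}
W_1&=\diag(W_\lambda(A_s,B_s),I),&Y_1&=-(B_s^\top,0),\\
W_2&=W_{\lambda+\eps^{-2}}(\cA,\cB),&Y_2&=-\cB^\top,\\
W&=W_1/g_1+\eps W_2,&Y&=Y_1/g_1+\eps Y_2,
\end{align*}
and put $P=W^{-1}$ and $k=YP$. The terms multiplied by $\eps$ are omitted if $\eps=0$ or $j=0$. They tend to zero with $\eps$, which gives continuity and (c).

By Lemma \ref{gram}, $g_1^{-1}I\preceq W_1\preceq I$ for large $\Lambda$. For small $\eps_j$ we thus have $g_1^{-2}I\preceq W\preceq I$ and $|Y|\le1$. Both terms of $W$ decrease in $\lambda$, at relative rates at most
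\[
\frac{2\ln\lambda+2(n+1)^2}{\lambda}\quad\text{and}\quad\frac{2(n+1+j)^2}{\lambda+\eps^{-2}}.
\]
Since $\lambda+\eps^{-2}\ge2\sqrt\lambda/\eps$, both rates are at most $1/(2\sqrt\lambda)$ for large $\Lambda$ and small $\eps_j$. This proves (a).

Let $\mathcal M_i=\cA W_i+W_i\cA^\top+2\lambda W_i+\cB Y_i+Y_i^\top\cB^\top$. With $a=B_s^\top\xi$ and $a'=B_f^\top\zeta$, for small $\eps_j$ we get
\begin{align*}
X^\top\mathcal M_1X&\le a^2-2a(a+a')+(2\lambda-2c/\eps)|\zeta|^2\\
&\le(2\lambda-c/\eps)|\zeta|^2.
\end{align*}
Also, $\mathcal M_2\preceq-2\eps^{-2}W_2$. Item (b) is equivalent to $\mathcal M_1/g_1+\eps\mathcal M_2\preceq0$. This is clear if $j=0$ or $2\lambda\le c/\eps$. Otherwise $\eps^{-1}<2\lambda/c$, and Lemma \ref{gram} with \eqref{dets} gives $W_2\succeq\lambda^{-N}I$. In this case $\lambda>c/(2\eps_j)$, so $g_1\ge\lambda^{N+1}$ if $\eps_j$ is small. The inequality follows.

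For (d), let $X_\theta$ have components $x=(1,0,\dots,0)$, $u=\mathsf D_\theta(0)$, and $\zeta=0$. It spans $\ker\cA$, and $\cC X_\theta=w_\theta$. Moreover, $\operatorname{adj}(-\cA)\cB=\det(-A_f/\eps)X_\theta$, where the scalar factor is positive and is absent for $j=0$. Since $\cA+\cB k$ is Hurwitz,
\[
0<\det(-\cA-\cB k)=-k\operatorname{adj}(-\cA)\cB.
\]
Hence $kX_\theta<0$, and (b) at $X_\theta$ gives $X_\theta^\top P\cB>0$. The case $\eps=0$ follows from (c). \QEDA

\begin{lemma}\label{window}
Let $\eps_j$ be small, $\pi\in\Pi_j$, $\lambda\ge\Lambda$, and $\tau=g_1^{-4}$. Suppose that $|X(0)|\le r$ and that $|v|\le20g_1^3r$ on $[0,\tau']$, where $\tau'\le\tau$. Then $|X|\le3r/2$ on $[0,\tau']$. If also $\tau'=\tau$ and $\int_0^\tau|w|dt\le4r/g_2$, then $\min_{[0,\tau]}|X|\le r/2$. \QEDB
\end{lemma}

\textsl{Proof:} For large $\Lambda$ we have $|\xi(t)-\xi(0)|\le r/4$. The free motion of $\zeta$ is a contraction. Since $\min\{\tau,\eps/c\}\le g_1^{-3}(\eps/c)^{1/4}$, its forced motion is at most $20|B_f|(\eps/c)^{1/4}r\le r/4$. This proves the first claim.

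Apply Lemma \ref{obs} to $x$, and bound $\min|X|$ by the mean of $|X|$. For some $N_0$ depending only on $\Theta$, this gives
\[
\min|X|\le\tau^{-N_0}\int_0^\tau(|w|+|\zeta|)\,dt.
\]
For small $\eps_j$ we have $\int_0^\tau|\zeta|dt\le(\eps/c)(1+20|B_f|)r\le\sqrt\eps\,r$. If $j=0$ or $\sqrt\eps\le\tau^{N_0+1}$, it follows that $\min|X|\le(4g_1^{4N_0}/g_2+\tau)r\le r/2$ for large $\Lambda$.

Otherwise $\eps^{-1}<\tau^{-2N_0-2}$. The state $(x,\zeta-B_fu)$ obeys a linear system driven by $u$ alone, whose observability determinant is the one in \eqref{dets}. Its coefficients and its inverse observability matrix are bounded by a power of $1/\tau$. Lemma \ref{obs} gives
\[
\min|X|\le\tau^{-N}\int_0^\tau|w|dt\le4g_1^{4N}r/g_2.
\]
Here $\tau^{2N_0+2}<\eps_j$. A small $\eps_j$ therefore forces $\lambda$ to be so large that the last expression is at most $r/2$. \QEDA

The numbers $\eps_j$ are now fixed.

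\subsection{Computing the Feedback in One Register}
The controller knows neither $\pi$ nor $X$. We show that it can nevertheless approximate $kX$ using one scalar state. For $\delta>0$, let $\Omega_\delta$ be the disjoint union, over $0\le j\le1/\delta$, of the compact sets
\[
\{(\pi,X):\pi\in\Pi_j,\ |X|\le1/\delta,\ |\zeta|\le\eps/\delta\}.
\]
Let $\psi(q)=\sgn(q)\min\{1,(2|q|-1)_+\}$.

\begin{lemma}\label{prog}
Fix $\lambda\ge\Lambda$ and $\delta,\tau,\bar p>0$. There exist $L>0$, a continuous $p:[0,\tau]\to[-\bar p,\bar p]$ vanishing near both endpoints, and a bounded continuous $\Psi(t,q,w)$ vanishing for $t$ near $0$ and for $t\ge\tau/2$, with the following property. Suppose that $(\pi,X(0))\in\Omega_\delta$, that $v=p$ on $[0,\tau/2]$, and that
\[
\dot q=\Psi(t,q,w)-\omega(t)\psi(q),\qquad|q(0)|\le1,
\]
for some continuous $\omega\ge0$. Then
\[
|Lq(t)-k(\pi,\lambda)X(0)|\le\delta\quad\text{for }t\in[\tau/2,\tau].
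\]
\end{lemma}

\textsl{Proof:} \emph{Step 1: the responses determine the feedback.} Consider the free response and the ramp response
\[
w_0(t)=\cC e^{\cA t}X,\qquad w_1(t)=\int_0^t\cC e^{\cA s}\cB\,(t-s)\,ds.
\]
Their fast parts are $O(\eps)$ on $\Omega_\delta$, so they are continuous on $\Omega_\delta\times[0,\infty)$. We have $|e^{A_ft/\eps}|\le1$ on a complex sector around $t>0$ that is common to all of $\Omega_\delta$. On this sector both responses are holomorphic in $t$ and locally bounded, uniformly on $\Omega_\delta$.

The function $w_1$ determines the transfer function from $v$ to $y$, which is
\[
\theta(s)/s+\eps\,\mathsf c(\eps s)/\mathsf d(\eps s).
\]
The poles of the two terms are separated by a circle that does not depend on $j$, so each term is determined. The second term vanishes exactly when $\eps=0$ or $j=0$. Otherwise $\mathsf c$ and $\mathsf d$ are coprime, and the normalization $\mathsf d(0)=1$ determines $\eps$, $\mathsf d$, and $\mathsf c$. In either case $w_0$ then determines the state, by observability. In view of Lemma \ref{gain}(c), points of $\Omega_\delta$ with the same responses have the same value of $kX$.

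Let $\mathcal L\subset C(\Omega_\delta)$ be the span of the components of $w_0(t)$ and $w_1(t)$, $t>0$. By the Stone--Weierstrass theorem, $kX$ is a uniform limit of polynomials in elements of $\mathcal L$. By Lemma \ref{string}, it is approximated within $\delta/2$ by a finite list of operations applied to $q=0$. Each operation adds a constant and an element of $\mathcal L$, or takes $\max\{q,0\}$, or takes $\min\{q,0\}$.

\emph{Step 2: each addition can be performed from measurements.} Choose successive time windows with disjoint closures in $(0,\tau/2)$, one for an initial reset and one for each operation. Let $t_i$ be their midpoints. On $[0,\tau/2]$ put $p(t)=\vartheta\sum_i(t-t_i)_+$, with $\vartheta>0$ so small that $p\le\bar p$, and extend $p$ as required. Under this input,
\[
w(t)=w_0(t)+\vartheta\sum_iw_1((t-t_i)_+).
\]
We claim that the closed span of the components of $w(t)$, with $t$ in any one window, contains $\mathcal L$.

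Let a signed measure $\mu$ on $\Omega_\delta$ annihilate these components for the $i$th window. The functions $F_l(t)=\int w_l(t)\,d\mu$, $l=0,1$, are analytic for $t>0$. The function $F_0(t)+\vartheta\sum_{i'<i}F_1(t-t_{i'})$ vanishes on the left half of the window. By analyticity it vanishes on the right half too. Hence $F_1(t-t_i)=0$ there, so $F_1\equiv0$ and then $F_0\equiv0$. The Hahn--Banach theorem proves the claim.

Thus each addition is performed, to any desired accuracy uniformly on $\Omega_\delta$, by an equation $\dot q=a(t)^\top w+a_0(t)$ with continuous coefficients supported in its window.

\emph{Step 3: assembly.} The other operations are approximated by $\dot q=a(t)(-q)_+$ and $\dot q=-a(t)q_+$, where $a\ge0$ has a large integral. All operations are $1$-Lipschitz in $q$, so their errors add. Make the total at most $\delta/4$.

Choose $L$ so that $|q|\le L/2$ throughout these operations whenever they start from $|q|\le\delta/4$. Then choose the reset $\dot q=-a(t)q$ so that it takes $[-L,L]$ into $[-\delta/4,\delta/4]$. Rescale $q$ by $1/L$, and truncate the resulting $\Psi$ at a level that these trajectories do not reach. The term $-\omega\psi(q)$ can only speed up the reset, and it vanishes afterwards. \QEDA

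\subsection{The Controller}
The construction depends on a continuous function $\delta:(0,\infty)\to(0,\frac12]$, which is chosen in Lemma \ref{diag}.

\emph{The clock.} For $\rho>0$, define
\begin{gather}
S=\frac{\cN(w)-\rho}{\rho\,\delta(\rho)},\notag\\
\dot\rho=\sat(S)_+\max\{M,|w|\}-\sat(-S)_+\,\rho\lambda/4.\label{rho}
\end{gather}
We call $\dot\rho=M$ and $\dot\rho=-\rho\lambda/4$ the \emph{nominal motions}. Divide $(0,\infty)$ into a locally finite family of compact intervals, called \emph{cells}. For a cell $I$, let $\delta_I=\min_I\delta$, let $\tau_I^\pm$ be its crossing times under the two nominal motions, and let $\tau_I=\max\{\tau_I^+,\tau_I^-\}$. By uniform continuity on compact sets, the cells can be taken so short that:
\begin{enumerate}
\item[(C1)] the length of $I$ and $\tau_I$ are at most $\delta_I$;
\item[(C2)] $|S(\rho,w)-S(\rho',w')|\le\delta_I$ whenever $\rho,\rho'\in I$, $\ |w|,|w'|\le1/\delta_I$, and $|w-w'|\le\tau_I/\delta_I$.
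\end{enumerate}

For each cell and each sign, apply Lemma \ref{prog} with $\delta_I$, $\tau_I^\pm$, $\bar p=\min\{\delta_I,\min_IM\}$, and the value of $\lambda$ at the left endpoint of $I$. Fix a continuous $\beta_0:[0,1]\to[0,4]$ with support in $(\frac12,1)$ and integral one, and put $\beta=\beta_0(t/\tau_I^\pm)$.

Below, $p$, $\Psi$, $L$, and $\beta$ belong to the cell containing $\rho$ and to the sign of $S$. Their argument $t$ is the time that the corresponding nominal motion takes from its entry into the cell to $\rho$. They are therefore functions of the controller state and $y$.

\emph{The input.} By Assumption \ref{A1}, there is a continuous $h_0:\R^2\to[-1,1]$ such that $h_0(aw_\theta)=-\sgn(a)$ whenever $\theta\in\Theta$ and $|aw_\theta|\ge\frac12$. The default input is $h=Mh_0(w/\rho)$.

Choose $b\in C^1(\R)$ with $b=0$ for $\rho\le0$, with $0<b(\rho)\le\rho$ for $\rho>0$, and with $b\sup|\Psi|\le M$ on each cell for both signs. A sum of smooth bumps with rapidly decreasing coefficients will do. Define
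\begin{gather*}
\chi_1=\sat(|S|-2)_+,\qquad\chi_2=\sat(|S|-4)_+,\\
q=\sat(\eta/b),\qquad\hat v=M\sat(Lq/M),
\end{gather*}
and let $\varphi(s)=s\lambda(|s|)$, with $\varphi(0)=0$. For $\rho>0$, the remaining equations are
\begin{align}
\dot u=v&:=(1-\chi_1)h+\chi_1\big[p+\beta((1-\chi_2)h+\chi_2\hat v)\big],\label{u}\\
\dot\eta&=b\chi_1\Psi(t,q,w)+b'(\rho)\dot\rho\,q\notag\\
&\quad-6M\psi(q)-\varphi(\eta-bq).\label{eta}
\end{align}
For $\rho\le0$, set
\[
v=0,\qquad\dot\rho=|w|+\varphi(-\rho),\qquad\dot\eta=-\varphi(\eta).
\]

The resulting map $\mathcal F$ is continuous. The functions $p$, $\Psi$, and $\beta$ vanish near the ends of each cell, and $\chi_1$ vanishes near $S=0$. At $\rho=0$, continuity follows from $b'(0)=0$, from $b|\Psi|\le M$, and from
\begin{equation}\label{basic}
|v|\le5M,\qquad|w|\ge2\rho\ \Longrightarrow\ S\ge1.
\end{equation}

\subsection{The Interconnection Term}
The deviation of $v$ from the ideal feedback enters the Lyapunov analysis through
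\[
\cE=2\rho^{-2}X^\top P\cB\,(v-kX),
\]
where $P$ and $k$ are evaluated at $(\pi,\lambda(\rho))$. Fix $\gamma=1/(48c_0^2)$.

For a compact interval $J\subset(0,\infty)$, a \emph{$J$-arc} is a closed-loop solution, on a time interval of length at most one, along which
\[
\rho\in J,\qquad|\eta|\le b(\rho),\qquad|X|\le\bar R(\rho).
\]
Along a $J$-arc we have $|kX|\le M$ and, for large $\Lambda$, $|w|\le M$. Moreover, $|\cE|$ is bounded in terms of $J$ and $j$ alone. If the arc starts at time zero, then
\begin{equation}\label{layer}
|\zeta(t)|\le C(e^{-ct/\eps}+\eps)\le C'\eps/t,
\end{equation}
where $C$ and $C'$ also depend only on $J$ and $j$.

\begin{lemma}\label{avg}
For every $J$ and $j$ there is $\bar\delta(J,j)>0$ with the following property. For any controller constructed as above with $\delta\le\bar\delta(J,j)$ on $J$, every $J$-arc with $\pi\in\Pi_j$ satisfies $\int\cE\,dt\le\gamma/2$. \QEDB
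\end{lemma}

\textsl{Proof:} Suppose not. There is then a sequence of controllers with $\max_J\delta\to0$, and of arcs starting at time zero that violate the bound. Since $\cE$ is bounded, we may assume that their durations tend to some $T_\infty>0$. It suffices to show that $\limsup\int_{t_1}^{t_2}\cE\,dt\le0$ for fixed $0<t_1<t_2<T_\infty$. By \eqref{layer}, $X$ and $\rho$ are Lipschitz for $t\ge t_1/2$, uniformly along the sequence.

\emph{Step 1: averaging.} Let $\bar v=(1-\chi_2)h+\chi_2kX$. We show that $v-\bar v\to0$ weakly-$*$ in $L^\infty(t_1,t_2)$. Where $|S|\le2$, we have $v=h=\bar v$.

Suppose that $|S(t)|>2$, and let $I$ be a cell containing $\rho(t)$. Far enough along the sequence, (C2) shows that $S$ keeps its sign and $|S|>1$ as long as $\rho\in I$ and the time is within $\tau_I$ of $t$. Hence $\rho$ crosses all of $I$ by a nominal motion, during a time interval that contains $t$. Call such an interval a \emph{pass}. Distinct passes have disjoint interiors, their lengths tend to zero, and $S$ varies by at most $\delta_I$ on each.

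If $\chi_2\ne0$ somewhere on a pass, then $\chi_1=1$ on all of it. In that case $v=p$ on its first half, and \eqref{eta} becomes
\[
\dot q=\Psi(t,q,w)-6(M/b)\psi(q).
\]
By \eqref{layer}, far enough along the sequence the pass starts in $\Omega_{\delta_I}$. Lemma \ref{prog}, (C1), and $|kX|\le M$ give $\hat v=kX+o(1)$ on its second half. On every pass we therefore have, uniformly,
\[
v-\bar v=(\beta-1)\chi_1\bar v+o(1).
\]
The factor $\beta-1$ has mean zero on the pass, and $\chi_1\bar v$ varies by $o(1)$. Summing over passes shows that the integral of $v-\bar v$ over any subinterval of $[t_1,t_2]$ tends to zero. Since $v-\bar v$ is bounded, the weak-$*$ convergence follows.

\emph{Step 2: the limit.} Pass to a subsequence along which $\pi$ converges, $(\rho,X)$ converges uniformly, and $\chi_2$ converges weakly-$*$ to a function $\sigma$ with values in $[0,1]$. The limit is Lipschitz and solves \eqref{nf} with
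\[
v=kX+(1-\sigma)(h-kX).
\]
If the limit has $\eps=0$, then $\zeta=0$ and we regard it as a solution for $\theta\in\Pi_0$. The integral of $\cE$ converges to that of
\begin{equation}\label{lim}
2\rho^{-2}(1-\sigma)\,X^\top P\cB\,(h-kX).
\end{equation}
Outside $E=\{t:\cN(w)=\rho\}$ we have $|S|\to\infty$, so $\sigma=1$ almost everywhere there.

\emph{Step 3: the set where the clock stops.} By Lemma \ref{rough}, $\dot w=0$ almost everywhere on $E$. Thus $v=0$, $\dot X=\cA X$, and $\cC\cA X=0$ almost everywhere on $E$. A Lipschitz function has zero derivative almost everywhere on its zero set. By induction, $\cC\cA^iX=0$ almost everywhere on $E$ for all $i\ge1$.

Observability now gives $\cA X=0$, so $X=aX_\theta$ for a scalar $a$. Since $|w|\ge\rho/2$ on $E$, we have $h=-M\sgn(a)$. As $|kX|\le M$, it follows that $a(h-kX)\le0$. By Lemma \ref{gain}(d), $aX^\top P\cB>0$. Hence \eqref{lim} is nonpositive almost everywhere. \QEDA

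Lemma \ref{avg} treats one class at a time. A diagonal choice of $\delta$ gives a single controller for all classes.

\begin{lemma}\label{diag}
Let $J_i=[e^{i-1},e^{i+1}]$ for $i\in\mathbb Z$. There are a controller and numbers $\eps_j^*\in(0,\eps_j]$ such that $\int\cE\,dt\le\gamma$ on every $J_i$-arc, for all $i$ and $j$ and all $\pi\in\Pi_j$ with $\eps\le\eps_j^*$ (or $j=0$). \QEDB
\end{lemma}

\textsl{Proof:} Choose $\delta$ so that $\delta\le\bar\delta(J_i,j)$ on $J_i$ whenever $0\le j\le|i|$. These constraints are locally finite. Fix the resulting controller, which depends only on $\Theta$ and $T$.

For a given $j$, Lemma \ref{avg} covers all but finitely many $i$. Suppose that for one of the remaining indices there are $J_i$-arcs with $\eps\to0$ and $\int\cE\,dt>\gamma$. Along a subsequence, $\pi$ and the durations converge, and $(\xi,\rho,\eta)$ converges uniformly on every shorter time interval. By \eqref{layer}, $\zeta(t)\to0$ boundedly for $t>0$.

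The controller is now fixed and continuous. By dominated convergence, the limit is a $J_i$-arc for some $\theta\in\Pi_0$. By Lemma \ref{gain}(c), it has $\int\cE\,dt\ge\gamma$. This contradicts Lemma \ref{avg} for $j=0$. \QEDA

\subsection{Proof of Theorem \ref{thm}}
Use the controller of Lemma \ref{diag}. By Lemma \ref{normal}, it suffices to treat \eqref{nf} with $\pi\in\Pi_j$ and $0<\eps\le\eps_j^*$, or with $j=0$, and to obtain a bound $\alpha$ that depends only on $j$. We follow an arbitrary solution through three stages, up to its first arrival at the origin.

\emph{Stage 1: the controller enters its operating range.} Let $e=|\eta|-b(\rho)$. The controller equations give
\begin{align*}
e>0\ &\Longrightarrow\ \dot e\le-|v|-\varphi(e),\\
\rho<0\ &\Longrightarrow\ \dot\rho\ge\varphi(-\rho),\quad v=0.
\end{align*}
Also, $\int_0^\infty ds/\varphi(s)=\int_{\R}d\ell/(\Lambda+\ell^2)<3.2/\sqrt\Lambda$. So there is a first time $t_0\le3.2/\sqrt\Lambda$ at which $e\le0$ and $\rho\ge0$, and both inequalities persist afterwards.

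We have $\int_0^{t_0}|v|dt\le|\eta(0)|$. Hence $|X|\le C(|X(0)|+|\eta(0)|)$ on $[0,t_0]$, with $C$ depending only on $j$. Since $\dot\rho\le0$ when $\rho>2|w|$, and since $|\eta|\le\rho_++|\eta(0)|$, the whole state is bounded by a constant times its initial norm.

\emph{Stage 2: the estimate $R(\rho)$ catches up with $|X|$.} From \eqref{rho} and \eqref{basic} we get, for $\rho\ge0$,
\begin{equation}\label{est}
|w|\le\dot\rho+\rho\lambda.
\end{equation}
Suppose that $r:=|X(s)|>R(\rho(s))$ at a time $s\ge t_0$. Let $\rho_*=R^{-1}(2r)$, and evaluate $\lambda$, $g_1$, $g_2$, and $\tau=g_1^{-4}$ at $\rho_*$. While $R(\rho)<|X|\le2r$, we have $\rho\le\rho_*$ and $|v|\le5M(\rho_*)=20g_1^3r$. By Lemma \ref{window}, $|X|\le3r/2$ on $[s,s+\tau]$ for as long as $R(\rho)<|X|$.

If $R(\rho)<|X|$ on all of $[s,s+\tau]$, then \eqref{est} gives
\[
\int_s^{s+\tau}|w|dt\le\rho_*(1+\tau\lambda)\le2\rho_*=4r/g_2.
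\]
By Lemma \ref{window}, $|X|$ then reaches $r/2$ within time $\tau\le1/\lambda(\rho_*)$.

Repeat this argument from each halving time. Successive values of $\ln\rho_*$ differ by at least $\frac12$, so the durations sum to at most
\[
\frac2\Lambda+2\int_\R\frac{d\ell}{\Lambda+\ell^2}\le\frac7{\sqrt\Lambda}.
\]
Infinitely many halvings would end at $X=0$. Hence $|X|\le R(\rho)$ holds at a first time $t_1\in[t_0,t_0+7/\sqrt\Lambda]$. If $t_1>t_0$, then $|\eta|\le\rho\le|X|\le\frac32|X(t_0)|$ on $[t_0,t_1]$.

\emph{Stage 3: joint convergence.} If $\rho(t_1)=0$, the solution is at the origin. Otherwise, let
\[
V=\rho^{-2}X^\top P(\pi,\lambda(\rho))X.
\]
Since $|\dot\lambda|\le2\sqrt\lambda\,|\dot\ell|$ and $\dot\ell\ge-\lambda/4$, Lemma \ref{gain} gives
\[
\dot V\le(-2\lambda-2\dot\ell+|\dot\ell|)V+\cE\le-(\lambda+|\dot\ell|)V+\cE.
\]
Put $Z(t)=\int_{t_1}^t(\lambda+|\dot\ell|)\,ds$. Then
\[
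V(t)\le e^{-Z(t)}V(t_1)+\int_{t_1}^te^{Z(s)-Z(t)}\cE(s)\,ds.
\]
Suppose that $\rho>0$ and $|X|\le\bar R(\rho)$ on $[t_1,t]$. Cut this interval at the times where $Z$ equals $Z(t)-1$, $Z(t)-2$, and so on. Every subinterval of each piece is a $J_i$-arc for some $i$. The exponential weight is increasing. By Lemma \ref{diag} and the second mean value theorem, the pieces contribute at most $\gamma,\gamma e^{-1},\gamma e^{-2},\dots$, counting from the right. Therefore
\begin{equation}\label{decay}
V(t)\le e^{-Z(t)}(g_1g_2)^2(t_1)+2\gamma.
\end{equation}
The logarithm of $(g_1g_2)^2$ is $1$-Lipschitz in $\ell$. So \eqref{decay} gives $V\le(g_1g_2)^2+2\gamma$ at time $t$, and hence $|X|<\bar R(\rho)$. By continuation, \eqref{decay} holds for as long as $\rho>0$.

Write $\lambda_1=\lambda(\rho(t_1))$ and $Z_*=\ln((g_1g_2)^2(t_1)/\gamma)$. For large $\Lambda$ we have $Z_*\le5(\ln\lambda_1)^3\le\sqrt{\lambda_1}/4$. The function $\sqrt\lambda$ is $1$-Lipschitz in $\ell$, so $\lambda\ge\lambda_1/4$ while $Z\le Z_*$. Thus $Z$ reaches $Z_*$ within time $4Z_*/\lambda_1\le1/\sqrt\Lambda$. Until then $\rho$ stays away from zero and $\rho\le\rho(t_1)e^{Z_*}$, which is a $\mathcal K_\infty$ function of $\rho(t_1)$.

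From then on $V\le3\gamma$, so $|w|\le c_0\sqrt{3\gamma}\,\rho=\rho/4$. This gives $S\le-1$ and $\dot\ell=-\lambda/4$. Hence $\rho$ decreases to zero within time $12.8/\sqrt\Lambda$. Since $|X|\le\bar R(\rho)$ and $|\eta|\le\rho$, the whole state reaches the origin.

The three stages last at most $24/\sqrt\Lambda\le T$ in total. Composing their bounds gives $\alpha\in\mathcal K_\infty$ that is valid up to the first arrival at the origin. This also excludes finite escape. Finally, no solution leaves the origin. Otherwise, we could apply $\alpha$ from times just after its last visit before a nonzero value, and conclude that this value is arbitrarily small. \QEDA

\section{Fixed-Time Optimization of a Linear Plant}\label{opt}
We now consider a scalar version of the optimization problem in \cite[Sec. IV]{TKP}, with no inner feedback around the plant. Let
\begin{equation}\label{optplant}
\eps\dot z=Az+Bx+d,\qquad y=\Phi'(Cz),
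\end{equation}
where $x\in\R$ is the decision variable, $z\in\R^m$ with $m\ge1$, $d$ is constant, and $A$ is Hurwitz. The cost is $\Phi(s)=\frac12Q(s-s^*)^2$ with $Q>0$. If $\kappa:=-QCA^{-1}B$ is nonzero, there is a unique steady state $(x^*,z^*)$ with $y=0$.

Fixed-time gradient flows have the form $\dot x=F(y)$. Liouville's theorem rules out all such laws.

\begin{proposition}\label{nogo}
Let $\kappa\ne0$ and $\eps>0$. No continuous law $\dot x=F(y)$ renders $(x^*,z^*)$ globally fixed-time stable for \eqref{optplant}. \QEDB
\end{proposition}

\textsl{Proof:} Suppose that one does, with settling time $T$. Approximate $F$ locally uniformly by smooth bounded functions $F_i$. By the Arzel\`a--Ascoli theorem and the bound $\alpha$, solutions for $F_i$ that start in the unit ball around $(x^*,z^*)$ have subsequences converging on $[0,T]$ to solutions for $F$. The time-$T$ images of the ball therefore shrink to a point. But each approximating vector field has divergence $\operatorname{tr}(A)/\eps$, so all these images have the same positive volume. \QEDA

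Three additional states remove the obstruction.

\begin{proposition}
Given $T>0$ and $0<\kappa_1\le\kappa_2$, there is a continuous controller \eqref{ctrl} with the following property. For every system \eqref{optplant} with $(A,B,C)$ minimal and $\kappa\in[\kappa_1,\kappa_2]$, and for all sufficiently small $\eps$, the law $\dot x=u$ renders $(x^*,z^*,0,0,0)$ globally fixed-time stable with settling time at most $T$. \QEDB
\end{proposition}

\textsl{Proof:} After shifting $(x^*,z^*)$ to the origin, the system has the form \eqref{plant} with reduced model $\kappa/s$. It is minimal because $(A,B,C)$ is minimal and has no zero at the origin. The set $\Theta=\{\kappa/s:\kappa\in[\kappa_1,\kappa_2]\}$ has $w_\theta=(\kappa,0)$, so it satisfies Assumption \ref{A1}. Theorem \ref{thm} applies. \QEDA

\section{High-Order Example}\label{ex}
Consider a chain of $n$ integrators driven through an unknown actuator, with transfer function
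\[
s^{-n}\mathsf H(\eps s).
\]
Here $\mathsf H$ is any proper stable rational function with $\mathsf H(0)=1$, given in a minimal realization. Examples are a lag $(1+s)^{-m}$, a lightly damped resonance, and a non-minimum-phase all-pass approximation of a delay.

The cascade is minimal because $\mathsf H(0)\neq0$, and its reduced model is $s^{-n}$. Theorem \ref{thm} with $\Theta=\{s^{-n}\}$ therefore gives one three-state controller that measures only the position. For each $\mathsf H$ and all $\eps<\eps^*(\mathsf H)$, it brings every state of the chain, the actuator, and the controller to zero by time $T$. In particular, there is no residual chattering.

\section{Conclusions}\label{con}
For controllable and observable SISO linear plants with a minimal reduced model and a Hurwitz boundary layer, fixed-time stabilization can be designed on the reduced model alone. One continuous, time-invariant controller with three states keeps its settling time under each such perturbation, once the perturbation is fast enough.

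The proof uses compactness and gives no numerical value for $\eps^*$. The controller also resolves increasingly fine features of the output as the state approaches the origin, and we have not quantified its sensitivity to noise. Explicit designs, multivariable plants, and nonlinear boundary layers remain open.

\begin{thebibliography}{99}
\bibitem{KKO} P. V. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.
\bibitem{SK} A. Saberi and H. Khalil, ``Quadratic-type Lyapunov functions for singularly perturbed systems,'' \emph{IEEE Trans. Autom. Control}, vol. 29, 1984.
\bibitem{APA} V. Andrieu, L. Praly, and A. Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 47, 2008.
\bibitem{Pol} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
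\bibitem{TKP} M. Tang, M. Krstic, and J. I. Poveda, ``On fixed-time stability for a class of singularly perturbed systems using composite Lyapunov functions,'' arXiv:2408.16905, 2024.
\bibitem{TKP2} M. Tang, M. Krstic, and J. I. Poveda, ``Fixed-time input-to-state stability for singularly perturbed systems via composite Lyapunov functions,'' arXiv:2412.16797, 2024.
\bibitem{SG} ``A Lyapunov-based small-gain theorem for fixed-time ISS: Theory, optimization, and games,'' arXiv:2512.21314, 2025.
\bibitem{BF} I. Boiko and L. Fridman, ``Analysis of chattering in continuous sliding-mode controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.
\bibitem{MEFM} J. Mendoza-Avila, D. Efimov, L. Fridman, and J. A. Moreno, ``On stability of homogeneous systems in presence of parasitic dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 6852--6859, 2023.
\bibitem{ZF} K.-K. Zhang and E. Fridman, ``Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems,'' arXiv:2610.38417, 2026.
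\bibitem{Mar} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, 1985.
\bibitem{LM} L. Luo and D. E. Miller, ``Near optimal LQR performance for uncertain first order systems,'' in \emph{Proc. MTNS}, 2002.
\bibitem{Mil} D. E. Miller, ``Near optimal LQR performance for a compact set of plants,'' \emph{IEEE Trans. Autom. Control}, vol. 51, 2006.
\bibitem{SW} E. D. Sontag and Y. Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Syst. Control Lett.}, vol. 29, 1997.
\bibitem{ZDL} B. Zhou, G. Duan, and Z. Lin, ``A parametric Lyapunov equation approach to the design of low gain feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{CN} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol. 225, 2017.
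\bibitem{HS} B. Hanin and M. Sellke, ``Approximating continuous functions by ReLU nets of minimal width,'' arXiv:1710.11278, 2017.
\end{thebibliography}
\end{document}
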